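# Depth-Free Minimax Regret for Bandwidth Optimized Hierarchical Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the density estimation step of online anomaly detection, where the benchmark is the best piecewise kernel density estimator (KDE) on a pruning of a depth-$D$ tree. Kerpicci, Ozkan and Kozat proved a log-loss regret bound of order $2^D$ for this problem. We remove the dependence on the depth. Suppose that the benchmark covers unvisited regions by a base density with the weight of one observation. Then an estimator with the same running time has regret at most $\log\frac{T+1}{2}$ on every sequence of length $T$, and the optimal worst-case order is $\min\{2^D,\log T\}$. If each region may also choose the best of $k$ bandwidths in hindsight, we obtain regret $\log\binom{T+k-1}{k-1}$, which is optimal up to an additive constant for deep trees. Finally, we determine the exact minimax regret against all partitions, in the worst case over domains. For an interval of Gaussian bandwidths it has order $(T/\log^2T)^{1/3}$.**

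***Index Terms*—Anomaly detection, sequential density estimation, bandwidth selection, context trees, minimax regret.**

## I. Introduction

A standard way to detect anomalies in a stream is to estimate a density from the past and raise an alarm when the next instance receives a low value. Kernel estimators suit this task because they need no parametric model. Their accuracy depends on the bandwidth, and a good bandwidth in one part of the space may be poor in another.

Kerpicci, Ozkan and Kozat [1] therefore place a KDE at every node of a depth-$D$ binary tree and let each node weight $k$ candidate bandwidths. Every pruning of the tree defines a piecewise KDE. Their main theorem combines all prunings in $O(Dk)$ operations per instance, with log-loss regret at most

$$\frac{(2^D-1)\log 2}{h},\qquad 0<h\le1, \tag{1}$$

where $h$ is a learning rate. This bound is linear in the data length $T$ once the tree has about $T$ leaves.

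We show that the factor $2^D$ is unnecessary. A piecewise KDE gives each region its empirical mass, so it leaves little probability for unvisited regions. Moreover, prunings that group the observed data in the same way have the same likelihood. A grouping gains an additional continuation only by opening a new region. Hence the *unweighted* sum of the likelihoods of all groupings is almost a probability density, and no prior on the prunings is needed.

### A. Related Work

The bound (1) comes from context tree weighting [2] and its extensions to prunings and piecewise predictors [3], [4]. Later work treats unbounded depth [5], switching [6], random trees [7], [8] and sleeping experts [9], [10]. These regret bounds all grow with the number of leaves of the competing pruning. Optional Pólya trees [11] likewise place a prior on partitions. We know of no earlier bound for the class of [1] that is free of both the depth and the number of leaves.

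Several of our tools are borrowed. Heller and Ghahramani [12] sum over the tree-consistent partitions of a sample to lower bound the marginal likelihood of a Dirichlet process mixture. This is the closest precedent for our first recursion; we add a sequential normalization bound and the resulting regret guarantees. Prediction from a nearly normalized potential is the idea behind sequentially normalized maximum likelihood [13] and relaxations [14].

Our minimax analysis uses Shtarkov's formula [15], the link between the Chinese restaurant process and random permutations [16], and generating functions for cycle weights [17]. A cube-root redundancy with a related combinatorial origin is known for patterns over unknown alphabets [18]. Repeated sampling from a KDE is a Pólya urn with infinitely many colors, and the Bernoulli representation (10) below comes from that literature [19]. Convergence of such KDE processes is studied in [20], [21].

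### B. Contributions

The following statements use the default convention of Section II for unvisited regions.

- We replace (1) by $\log\frac{T+1}{2}$ for every depth, dimension, bandwidth set and learning rate, at the same cost (Theorem 1).
- We attain $O(\min\{2^D,\log T\})$ with a bound below (1) for all $D\ge3$ and all $T$. This order is optimal (Corollary 1 and Theorem 4).
- We compete at the same cost with the best bandwidth of every region, with regret $\log\binom{T+k-1}{k-1}$ (Theorem 2).
- We find the exact worst-case minimax regret against all partitions. It is within a constant of the preceding bound for $k$ bandwidths, and is $\Theta((T/\log^2T)^{1/3})$ for an interval of bandwidths (Theorem 3).

### C. Organization

Section II defines the competition classes, and Section III describes how a tree groups the data. Section IV gives the estimators, and Section V the detector. Section VI proves optimality. Section VII concludes.

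## II. Problem Description

An arbitrary sequence $x_1,x_2,\dots$ arrives in a bounded measurable set $S\subset\mathbb R^d$. We write $[t]=\{1,\dots,t\}$ and use natural logarithms. Before seeing $x_t$, an *estimator* chooses $f_t\ge0$ with $\int_Sf_t\le1$. This constraint matters: without it, the pointwise maximum of the competitors would have no regret.

Let $\mathbb G$ be a set of bandwidth parameters, of size $k$ unless stated otherwise, and let $K_g(x,y)=(g/\pi)^{d/2}e^{-g\|x-y\|^2}$. Fix a positive density $f_0$ on $S$ and *reserves* $\epsilon_t\in(0,1]$ with $\epsilon_1=1$. For a set $B$ of time indices, put

$$e_t^B(x;g)=\epsilon_tf_0(x)+\frac{1-\epsilon_t}{t-1}\sum_{r\in B,\,r<t}K_g(x,x_r),\qquad L_B(g)=\prod_{t\in B}e_t^B(x_t;g). \tag{2}$$

The kernel term is absent at $t=1$. Following [1], the bandwidths receive probability weights $\alpha_t^B(g)\propto L_{B\cap[t-1]}(g)^h$, and

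$$e_t^B(x)=\sum_{g\in\mathbb G}\alpha_t^B(g)\,e_t^B(x;g),\qquad L_B=\prod_{t\in B}e_t^B(x_t).$$

For a partition $\mathcal P$ of $S$, the piecewise KDE is $\hat f_t^{\mathcal P}(x)=e_t^B(x)$, where $B$ indexes the past instances in the region containing $x$.

**Remark:** Setting $\epsilon_t=0$ for $t\ge2$ gives equations (11)–(12) of [1] with exact kernels. Those formulas assign zero density to the first instance of a new region, so some convention is needed to make the losses finite. Our default is $\epsilon_t=1/t$, which gives $f_0$ the weight of one observation. The bound (1) applies to every choice of reserves, and so do Theorems 1 and 2.

We consider three competition classes.

- $\mathcal C_D$ contains $\hat f^{\mathcal P}$ for all prunings $\mathcal P$ of a depth-$D$ tree. This is the class of [1].
- $\mathcal C_D^*$ has the same prunings, but each region $\theta$ uses $e_t^B(\cdot\,;g_\theta)$ with any fixed $g_\theta\in\mathbb G$.
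- $\mathcal C^*$ is defined like $\mathcal C_D^*$, but allows every finite measurable partition of $S$.

The regret against $\hat f$ is

$$R(T;\hat f)=\sum_{t=1}^T\log\frac{\hat f_t(x_t)}{f_t(x_t)},$$

and $R(T;\mathcal C)$ is its supremum over $\hat f\in\mathcal C$. Let $V_T(\mathcal C)$ be the smallest worst-case value of $R(T;\mathcal C)$ over all estimators. Shtarkov's formula [15] states that

$$V_T(\mathcal C)=\log\int_{S^T}\sup_{\hat f\in\mathcal C}\prod_{t=1}^T\hat f_t(x_t)\,dx_1\cdots dx_T. \tag{3}$$

Indeed, $\prod_tf_t(x_t)$ always has integral at most one, and the conditionals of the normalized integrand attain (3).

## III. Tree Construction

The root is $S$. Each node $\theta$ of depth less than $D$ is split into two measurable sets $\theta_0,\theta_1$. The upper bounds hold for any such tree.

At time $t$, let $B_t(\theta)=\{r\le t:x_r\in\theta\}$. If this set is nonempty, we call it a *block* and call $\theta$ *occupied*. Any two blocks are nested or disjoint. Let $\Sigma_t$ be the set of partitions of $[t]$ into blocks. Every pruning induces some $\sigma\in\Sigma_t$, and its likelihood is $\prod_{B\in\sigma}L_B$.

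**Lemma 1.** *For $t\ge2$, deleting the index $t$ maps $\Sigma_t$ into $\Sigma_{t-1}$. Each $\sigma\in\Sigma_{t-1}$ has at most one preimage in which $\{t\}$ is a part, and at most one other preimage.*

*Proof of Lemma 1.* Deleting $t$ from a block leaves a block at time $t-1$ or the empty set. A preimage of $\sigma$ therefore adds either the part $\{t\}$, or the index $t$ to some $B\in\sigma$. If the latter were possible for distinct $B,B'\in\sigma$, the blocks $B\cup\{t\}$ and $B'\cup\{t\}$ would intersect without being nested. □

## IV. The Proposed Density Estimators

All our estimators use the following standard construction.

**Lemma 2.** *Let $W_0=1$, and let $W_t=W_t(x_1,\dots,x_t)>0$ satisfy $\int_SW_t\,dx_t\le c_tW_{t-1}$ for constants $c_t$. Then*

$$f_t(x)=\frac{W_t(x_1,\dots,x_{t-1},x)}{c_tW_{t-1}}$$

*is an estimator, and $\prod_{t\le T}f_t(x_t)=W_T/(c_1\cdots c_T)$.*

*Proof of Lemma 2.* The hypothesis gives $\int_Sf_t\le1$, and the product telescopes. □

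### A. Depth-Free Combination of Piecewise KDEs

Fix $\lambda>0$. Put $c_1=1$, $c_t=1+\lambda\epsilon_t$ for $t\ge2$, and

$$W_t=\sum_{\sigma\in\Sigma_t}\lambda^{|\sigma|-1}\prod_{B\in\sigma}L_B\qquad(t\ge1). \tag{4}$$

For an occupied node, write $L_\theta=L_{B_t(\theta)}$, and let $W_\theta$ be the analogous sum over partitions of $B_t(\theta)$ into blocks. If both children are occupied, such a partition is either trivial or the union of one partition from each child. Hence

$$W_\theta=\begin{cases}L_\theta,&\theta\text{ has depth }D,\\ W_{\theta'},&\theta'\text{ is the only occupied child},\\ L_\theta+\lambda W_{\theta_0}W_{\theta_1},&\text{both children are occupied}.\end{cases} \tag{5}$$

**Algorithm 1** Depth-Free Hierarchical KDE

1. Set $W_0=1$. Create each node on its first visit, with $L_\theta=1$ and $L_\theta(g)=1$ for all $g$.
2. At time $t$, visit the nodes containing $x_t$ from depth $D$ up to the root. At each node $\theta$, with $B=B_{t-1}(\theta)$:
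   - evaluate $e_t^B(x_t;g)$ for all $g$, and then $e_t^B(x_t)$;
   - multiply $L_\theta(g)$ and $L_\theta$ by these respective values;
   - recompute $W_\theta$ by (5).
3. Let $W_t$ be the value at the root, and output $f_t(x_t)=W_t/(c_tW_{t-1})$.

Each round uses $O(Dk)$ operations and the same $(D+1)k$ local KDE evaluations as [1].

**Theorem 1.** *Algorithm 1 defines an estimator. For every sequence and every pruning $\mathcal P$ with $n$ occupied regions at time $T$,*

$$R(T;\hat f^{\mathcal P})\le\sum_{t=2}^T\log(1+\lambda\epsilon_t)-(n-1)\log\lambda. \tag{6}$$

*In particular, for $\lambda=1$ and $\epsilon_t=1/t$,*

$$R(T;\mathcal C_D)\le\log\frac{T+1}{2}.$$

*Proof of Theorem 1.* We have $W_1=f_0(x_1)$, which integrates to one. For $t\ge2$ and $B\subseteq[t-1]$, write $e_t^B=\epsilon_tf_0+u_t^B$. Then $u_t^B\ge0$ and

$$\int_Su_t^B\le(1-\epsilon_t)\frac{|B|}{t-1}.$$

Group the terms of (4) by their image $\sigma\in\Sigma_{t-1}$. By Lemma 1 there are at most two terms in each group. The preimage with the part $\{t\}$ multiplies the term of $\sigma$ by $\lambda\epsilon_tf_0(x_t)$. The other multiplies it by $\epsilon_tf_0(x_t)+u_t^B(x_t)$ for one $B\in\sigma$. Therefore

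$$W_t\le\sum_{\sigma\in\Sigma_{t-1}}\lambda^{|\sigma|-1}\Big(\prod_{B\in\sigma}L_B\Big)\Big[(1+\lambda)\epsilon_tf_0(x_t)+\sum_{B\in\sigma}u_t^B(x_t)\Big].$$

The parts of $\sigma$ have total size $t-1$. The bracket thus integrates to at most $(1+\lambda)\epsilon_t+1-\epsilon_t=c_t$, and Lemma 2 applies.

One term of $W_T$ equals $\lambda^{n-1}\prod_t\hat f_t^{\mathcal P}(x_t)$, which proves (6). Finally, $\prod_{t=2}^T(1+1/t)=(T+1)/2$. □

**Remark:** For $\lambda>1$, the bound (6) decreases with the number of occupied regions. For $\lambda=1$ and $\epsilon_t=t^{-2}$, it is at most $\pi^2/6-1<\log2$ for all $D$ and $T$. One may also keep the formulas of [1] unchanged in occupied regions and score only first visits by $f_0/\max\{t-1,1\}$. The same proof, with $\lambda=1$ and $c_t=t/(t-1)$ for $t\ge2$, then gives regret at most $\log T$.

For shallow trees we can retain a bound that is constant in $T$.

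**Corollary 1.** *For $\epsilon_t=1/t$, an estimator with the same cost satisfies*

$$R(T;\mathcal C_D)\le\min\{0.412\cdot2^D+\log2,\ \log(T+1)\}.$$

*This is smaller than (1) for all $D\ge3$ and all $T$.*

*Proof of Corollary 1.* Let $N_D$ be the number of prunings and $U_t$ the sum of their likelihoods. The sum is computed by $U_\theta=L_\theta+U_{\theta_0}U_{\theta_1}$, with $U_\theta=L_\theta$ at depth $D$ and $L_\theta=1$ at empty nodes. Take $\lambda=1$. The potential

$$\frac{U_t}{2N_D}+\frac{W_t}{2c_1\cdots c_t}$$

satisfies Lemma 2 with all constants equal to one. Its regret is at most $\min\{\log(2N_D),\log(T+1)\}$.

We have $N_0,\dots,N_3=1,2,5,26$ and $N_{D+1}+1=N_D^2+2\le(N_D+1)^2$. Hence $\log N_D\le2^{D-3}\log27<0.412\cdot2^D$. □

The experiments of [1] let the bandwidth set depend on the level of a node. Nodes with the same data may then predict differently. The dependence on $D$ still drops from exponential to linear.

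**Proposition 1.** *Let each node $\theta$ predict $\epsilon_tf_0+u_t^\theta$, where $u_t^\theta\ge0$ is determined by the past and vanishes while $\theta$ is empty. Suppose that $\int_\theta u_t^\theta\le(1-\epsilon_t)|B_{t-1}(\theta)|/(t-1)$ for $t\ge2$. With $O(D)$ further operations per round, the regret against all prunings is at most $\sum_{t\le T}\log(1+D\epsilon_t)$. For $\epsilon_t=1/t$ this equals $\log\binom{T+D}{D}$.*

*Proof of Proposition 1.* Let $L_\theta$ be the product of the predictions of $\theta$ at its instances. Let $W_t$ be the sum of $\prod_{\theta\in\mathcal A}L_\theta$ over the antichains $\mathcal A$ of occupied nodes that cover $x_1,\dots,x_t$. The likelihood of every pruning is a term. The sum is computed by $W_\theta=1$ at empty nodes, $W_\theta=L_\theta$ at occupied nodes of depth $D$, and $W_\theta=L_\theta+W_{\theta_0}W_{\theta_1}$ elsewhere.

An antichain at time $t-1$ that covers $x_t$ is its own only extension. Otherwise, it extends by one of at most $D+1$ previously empty nodes. Its term is thus multiplied in total by at most

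$$(D+1)\epsilon_tf_0(x_t)+\sum_{\theta\in\mathcal A}1_{\{x_t\in\theta\}}u_t^\theta(x_t).$$

This integrates to at most $1+D\epsilon_t$, and Lemma 2 applies. □

### B. Competing with the Best Region-Specific Bandwidths

The members of $\mathcal C_D$ must learn their bandwidths. We now compete with $\mathcal C_D^*$, where the bandwidths are chosen in hindsight.

Call a labeling $\mathbf g\in\mathbb G^t$ *admissible* if it is constant on each block of a depth-$D$ node. If $\mathbf g$ is constant on the parts of a partition $\sigma$ of $[t]$, put $L(\sigma,\mathbf g)=\prod_{B\in\sigma}L_B(g_B)$, where $g_B$ is the label of $B$. For admissible $\mathbf g$, let $\sigma(\mathbf g)\in\Sigma_t$ consist of the maximal blocks on which $\mathbf g$ is constant. Define

$$W_t^*=\sum_{\mathbf g\text{ admissible}}L(\sigma(\mathbf g),\mathbf g).$$

This sum also has a recursion. At depth $D$ we have $W_\theta^*=\sum_gL_\theta(g)$, and a node with one occupied child copies its value. If both children are occupied, only the constant labelings merge their blocks, so

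$$W_\theta^*=W_{\theta_0}^*W_{\theta_1}^*+\sum_{g\in\mathbb G}\big(L_\theta(g)-L_{\theta_0}(g)L_{\theta_1}(g)\big). \tag{7}$$

**Theorem 2.** *Algorithm 1 with this recursion and $c_t=1+(k-1)\epsilon_t$ for $t\ge1$ defines an estimator. On every sequence,*

$$R(T;\mathcal C_D^*)\le\sum_{t=1}^T\log\big(1+(k-1)\epsilon_t\big).$$

*For $\epsilon_t=1/t$, the right side is $\log\binom{T+k-1}{k-1}$.*

*Proof of Theorem 2.* Merging two parts with the same label only adds nonnegative terms to the factors in (2). Hence $L(\sigma,\mathbf g)$ cannot decrease under such a merge. A member of $\mathcal C_D^*$ induces an admissible $\mathbf g$ and a partition that refines $\sigma(\mathbf g)$. Its likelihood is therefore at most $W_T^*$.

Let $(\mathbf g,g)$ be admissible at time $t$. Then $\mathbf g$ is admissible at time $t-1$. Deleting $t$ from $\sigma(\mathbf g,g)$ leaves blocks with constant labels, which refine $\sigma(\mathbf g)$. Thus

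$$L\big(\sigma(\mathbf g,g),(\mathbf g,g)\big)\le L(\sigma(\mathbf g),\mathbf g)\Big[\epsilon_tf_0(x_t)+\frac{1-\epsilon_t}{t-1}\sum_{r<t:\,g_r=g}K_g(x_t,x_r)\Big].$$

When we sum the bracket over $g$, each past instance appears once. The integral of this sum is at most $k\epsilon_t+1-\epsilon_t=c_t$, and Lemma 2 completes the proof. □

**Remark:** If we sum over all labelings and let $\sigma(\mathbf g)$ be the partition into label classes, the same proof gives this bound against $\mathcal C^*$. That estimator does not have the recursion (7).

**Remark:** Theorems 1 and 2 use only $K_g\ge0$ and $\int_SK_g(x,y)\,dx\le1$. For rank-$m$ kernels with these properties, a round costs $O(Dkm)$ and no instance is stored. The random Fourier approximation in [1] can be negative, in which case log-loss is undefined, so we do not use it.

### C. A Continuum of Bandwidths

**Corollary 2.** *Let $\epsilon_t=1/t$, $\mathbb G=[a,b]$ and $\ell=\log(b/a)>0$. Given $T$, run the estimator of Theorem 2 on the geometric grid of $j+1$ points from $a$ to $b$, where $j=\lceil(d\ell^2T/\log(T+1))^{1/3}\rceil$. Then*

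$$R(T;\mathcal C_D^*)\le\tfrac{17}{16}\big(d\ell^2T\log^2(T+1)\big)^{1/3}+\log(T+1).$$

*Proof of Corollary 2.* Write $g=\beta g_-+(1-\beta)g_+$ with adjacent grid points $g_\pm$ and $\beta\in[0,1]$. Let $\Delta=\ell/j$. Hoeffding's lemma gives $g\le g_-^\beta g_+^{1-\beta}e^{\Delta^2/8}$, so

$$K_g\le e^{d\Delta^2/16}K_{g_-}^\beta K_{g_+}^{1-\beta}.$$

Hölder's inequality in each factor of (2) yields $L_B(g)\le e^{|B|d\Delta^2/16}\max\{L_B(g_-),L_B(g_+)\}$. The regret is therefore at most $j\log(T+1)+d\ell^2T/(16j^2)$. Substituting $j$ gives the claim. □

## V. Anomaly Detector

We flag $x_t$ when $f_t(x_t)<\varsigma_t$, for a threshold $\varsigma_t>0$ chosen from the past. Since $\int_Sf_t\le1$, the accepted set has volume at most $1/\varsigma_t$. An anomaly drawn uniformly from $S$ is thus missed with probability at most $1/(\varsigma_t\operatorname{vol}S)$. The threshold update of [1, Algorithm 2] uses only scores and labels, so it can be applied unchanged.

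## VI. Minimax Optimality

Throughout this section, $\epsilon_t=1/t$ and $\mathbb G\subset(0,\infty)$ is compact. The lower bounds use the *cube setting*: $S=[-A,A)^d$, $f_0$ is uniform, and the tree halves the coordinates in turn, as in [1]. We let $A\to\infty$ with all other parameters fixed. This is the relevant limit for bounds that, like (1), hold for every domain.

### A. A Single Region

With $z_1=0$, define a probability density of $z=(z_2,\dots,z_n)\in(\mathbb R^d)^{n-1}$ and its Shtarkov integral by

$$p_n^g(z)=\prod_{t=2}^n\frac1{t-1}\sum_{r<t}K_g(z_t,z_r),\qquad s_n=\int\sup_{g\in\mathbb G}p_n^g(z)\,dz. \tag{8}$$

We set $p_1^g=s_1=1$. Note that $s_n\ge1$ for all $n$. Define $H_T$ by

$$\sum_{T\ge0}H_Tw^T=\exp\Big(\sum_{n\ge1}\frac{s_n}{n}w^n\Big). \tag{9}$$

**Lemma 3.** *(a) If $|\mathbb G|=k$, then $0\le k-s_n=O(\log^2(en)/n)$, with a constant depending only on $\mathbb G$.*

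*(b) If $\mathbb G$ is a nondegenerate interval, then $s_n=\Theta(\sqrt n/\log n)$, with constants depending on $\mathbb G$ and $d$.*

*Proof of Lemma 3.* Use the variance $v=1/(2g)$ as the parameter, and let $\phi_v$ be the density of $N(0,vI_d)$. Let $\mu_t$ be the empirical measure of $z_1,\dots,z_t$, and let $\mathcal F_t$ be the $\sigma$-field they generate. Under $p_n^g$, the conditional density of $z_{t+1}$ is $\mu_t*\phi_v$. Hence

$$E[\mu_t\mid\mathcal F_{t-1}]=\mu_{t-1}*\big((1-\tfrac1t)\delta_0+\tfrac1t\phi_v\big).$$

Let $\tau_{m,t}$ be a sum of independent Bernoulli$(1/i)$ variables over $m<i\le t$. Let $\nu_{m,t}$ be the mixture of the laws $N(0,v\tau_{m,t}I_d)$. Iteration gives

$$E[\mu_t\mid\mathcal F_m]=\mu_m*\nu_{m,t}. \tag{10}$$

The mean and variance of $\tau_{1,t}$ are at most $\log t$, so

$$E\|z_{t+1}\|^4=d(d+2)v^2E(1+\tau_{1,t})^2\le6d^2v^2\log^2(et). \tag{11}$$

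*Lower bounds.* For $n\ge2$, consider

$$\hat v=\frac1{d(n-1)}\sum_{t<n}\Big(\|z_{t+1}\|^2-\frac1t\sum_{r\le t}\|z_r\|^2\Big).$$

Each summand has conditional mean $dv$. By orthogonality of martingale differences and (11),

$$E(\hat v/v-1)^2\le\eta_n^2:=\frac{6\log^2(en)}{n-1}.$$

Suppose that $j$ available variances $v_i$ have disjoint intervals $((1-\beta)v_i,(1+\beta)v_i)$. On the set where $\hat v$ lies in the $i$th interval, bound the supremum in (8) below by the $i$th density. Chebyshev's inequality gives

$$s_n\ge j(1-\eta_n^2/\beta^2).$$

For (a), take $j=k$ and a small fixed $\beta$, and note that $s_n\le k$. For the lower bound in (b), take $\beta=2\eta_n$ and $j$ of order $1/\eta_n$.

*Upper bound in (b).* Let $\mathcal I_n$ be the Fisher information of the family (8) about $v$ at $v=1$. By scaling, it equals $\mathcal I_n/v^2$ at a general $v$. The supremum in (8) is at most the density at one endpoint plus $\int|\partial_vp_n|\,dv$. The Cauchy–Schwarz inequality then gives $s_n\le1+O(\sqrt{\mathcal I_n})$. It suffices to prove $\mathcal I_n=O(n/\log^2n)$.

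Set $v=1$, and let a dot denote differentiation in the variance. Put $F=\mu_t*\phi_1$, $G=\mu_t*\dot\phi_1$ and $\psi=G/F$. The conditional scores are martingale differences, so $\mathcal I_n=\sum_{t<n}E\int\psi^2F$. We show that the $t$th term is $O(\log^{-2}t)$.

Let $m=\lceil\sqrt t\rceil$, and let $\bar F,\bar G$ be the conditional means of $F,G$ given $\mathcal F_m$. By (10), they are the same mixture of translates of $\phi_{1+\tau}$ and $\dot\phi_{1+\tau}$, respectively, with $\tau=\tau_{m,t}$. Since $\int\dot\phi_u^2/\phi_u=d/(2u^2)$, Cauchy–Schwarz gives

$$\int\frac{\bar G^2}{\bar F}\le\frac d2\,E(1+\tau)^{-2}=O(\log^{-2}t). \tag{12}$$

The last step uses $E\tau\ge\frac13\log t$ for large $t$ and the Chernoff bound $P(\tau\le E\tau/2)\le e^{-E\tau/8}$.

For $\chi\in\{\phi_1,\dot\phi_1\}$, the functions $\mu_i*\nu_{i,t}*\chi$, $m\le i\le t$, form a martingale in $L^2(\mathbb R^d)$. Its $i$th increment is the conditionally centered version of $i^{-1}\delta_{z_i}*\nu_{i,t}*\chi$. The expected squared norm of this increment is at most $\|\chi\|_2^2/i^2$. Summing over $i>m$ gives

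$$E\|F-\bar F\|_2+E\|G-\bar G\|_2=O(t^{-1/4}). \tag{13}$$

Let $\rho=\log^2t$ and $\tilde\psi(x)=\psi(x)1_{\{|\psi(x)|\le\rho,\ \|x\|\le\rho\}}$. We have the pointwise inequality $2\tilde\psi\bar G-\tilde\psi^2\bar F\le\bar G^2/\bar F$. Hence

$$\int\tilde\psi^2F=\int(2\tilde\psi G-\tilde\psi^2F)\le\int\frac{\bar G^2}{\bar F}+O(\rho^{2+d/2})\big(\|F-\bar F\|_2+\|G-\bar G\|_2\big).$$

By (12) and (13), its expectation is $O(\log^{-2}t)$.

Finally, Jensen's inequality gives $\int\psi^4F\le\int\dot\phi_1^4/\phi_1^3=O(1)$. Together with (11) and Cauchy–Schwarz, this yields

$$E\int(\psi^2-\tilde\psi^2)F\le\rho^{-2}E\int(\psi^4+\psi^2\|x\|^2)F=O(\log^{-3}t).$$

Adding the two estimates completes the proof. □

### B. From One Region to All Partitions

Each factor of $L_B(g)$ equals $t^{-1}\big(f_0(x_t)+\sum_{r\in B,\,r<t}K_g(x_t,x_r)\big)$. When the product is expanded, every index selects either $f_0$ or an earlier index as its parent. These choices form a forest. Grouping the forests by the vertex sets of their trees gives

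$$L_B(g)\prod_{t\in B}t=\sum_{\sigma}\prod_{C\in\sigma}(|C|-1)!\,f_0(y_C)\,p_{|C|}^g(z_C). \tag{14}$$

Here $\sigma$ ranges over all set partitions of $B$, $y_C=x_{\min C}$, and $z_C$ lists the offsets $x_t-y_C$ of the later indices of $C$.

In the expectations below, $\sigma$ is the cycle partition of a uniformly random permutation of $[T]$. A given partition has probability $\prod_C(|C|-1)!/T!$. The exponential formula [16], [17] states that the coefficients in (9) satisfy

$$H_T=E\prod_{C\in\sigma}s_{|C|}. \tag{15}$$

Given $\sigma$, assign to each cycle $C$ an independent uniform depth-$D$ node $b_C$. For a node $\theta$, put $q_\theta^g(z)=\prod_{C:\,b_C\subseteq\theta}p_{|C|}^g(z_C)$.

**Lemma 4.** *In the cube setting, with $\mathcal P$ ranging over the prunings,*

$$\liminf_{A\to\infty}e^{V_T(\mathcal C_D^*)}\ge E\int\max_{\mathcal P}\prod_{\theta\in\mathcal P}\sup_gq_\theta^g(z)\,dz.$$

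*If $|\mathbb G|=k$ and $h=1$, the same holds for $\mathcal C_D$ with $\sup_g$ replaced by $k^{-1}\sum_g$.*

*Proof of Lemma 4.* Fix $M>0$. For a partition $\sigma$ of $[T]$, let $\Omega_\sigma$ be the set of sequences such that:

- $\|x_t-y_C\|\le M$ whenever $t\in C\in\sigma$;
- the points $y_C$ are more than $4M$ apart;
- each $y_C$ is more than $M$ from the boundary of its depth-$D$ node.

On $\Omega_\sigma$, two indices share a part exactly when their instances are within $2M$. The sets $\Omega_\sigma$ are therefore disjoint. Also, each part $C$ lies in a single depth-$D$ node, which we call $b_C$.

On $\Omega_\sigma$, keep only the term of (14) induced by $\sigma$ in each region. The integrand of (3) is then at least

$$\frac1{T!}\prod_{C\in\sigma}(|C|-1)!\,f_0(y_C)\ \cdot\ \max_{\mathcal P}\prod_{\theta\in\mathcal P}\sup_gq_\theta^g(z).$$

The change of variables from $x$ to $(y,z)$ has Jacobian one, and $\Omega_\sigma$ is a product set in these variables. For each assignment $(b_C)$, the integral of $\prod_Cf_0(y_C)$ over the permitted $y$ tends to $2^{-D|\sigma|}$ as $A\to\infty$. Sum over $\sigma$ and $(b_C)$. Then let $M\to\infty$ and use monotone convergence.

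For $h=1$, the bandwidth mixture telescopes to $L_B=k^{-1}\sum_gL_B(g)$, and the same argument applies. □

**Theorem 3.** *For every $S$, $f_0$ and tree,*

$$V_T(\mathcal C_D^*)\le V_T(\mathcal C^*)\le\log H_T.$$

*In the cube setting with $2^D>\binom T2$,*

$$\liminf_{A\to\infty}V_T(\mathcal C_D^*)\ge\log H_T+\log\Big(1-\binom T22^{-D}\Big).$$

*Consequently, $\sup_{S,f_0}V_T(\mathcal C^*)=\log H_T$. Moreover:*

*(a) If $|\mathbb G|=k$, then $0\le\log\binom{T+k-1}{k-1}-\log H_T\le\kappa$, where $\kappa$ depends only on $\mathbb G$.*

*(b) If $\mathbb G$ is a nondegenerate interval, then $\log H_T=\Theta\big((T/\log^2T)^{1/3}\big)$, with constants depending on $\mathbb G$ and $d$.*

*Proof of Theorem 3.* Apply (14) in each region. The likelihood of every member of $\mathcal C^*$ is at most

$$\frac1{T!}\sum_\sigma\prod_{C\in\sigma}(|C|-1)!\,f_0(y_C)\sup_gp_{|C|}^g(z_C),$$

where $\sigma$ ranges over all partitions of $[T]$. By (15), this has integral at most $H_T$. The upper bound follows from (3).

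For the lower bound, use the finest pruning in Lemma 4. Given $\sigma$, the nodes $b_C$ are distinct with probability at least $1-\binom T22^{-D}$. In that case the integral for this pruning is $\prod_Cs_{|C|}$, and (15) gives the claim. Letting $D\to\infty$ gives the supremum.

For the asymptotics, rewrite (9) as

$$\sum_TH_Tw^T=\frac1{1-w}\exp\Big(\sum_n\frac{s_n-1}{n}w^n\Big). \tag{16}$$

This shows that $H_T$ is nondecreasing in $T$ for any weights $s_n\ge1$.

(a) Regard $H_T$ as a polynomial in $s_1,\dots,s_T$. When all weights equal $k$, its value is $\binom{T+k-1}{k-1}$. When all weights are at least one,

$$0\le\frac{\partial\log H_T}{\partial s_n}=\frac{H_{T-n}}{nH_T}\le\frac1n.$$

Raising the weights to $k$ therefore increases $\log H_T$ by at most $\kappa=\sum_n(k-s_n)/n$. By Lemma 3(a), this sum is bounded in terms of $\mathbb G$ alone.

(b) For small $u>0$, equation (9) and Lemma 3(b) give

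$$\log H_T\le Tu+\sum_n\frac{s_n}{n}e^{-un}=Tu+O\Big(\frac{u^{-1/2}}{\log(1/u)}\Big).$$

The last estimate follows by splitting the sum at $n=u^{-1/2}$. Taking $u=(T\log T)^{-2/3}$ proves the upper bound.

For the lower bound, keep only the $j$th power in the exponential series of (16):

$$H_T\ge\frac1{j!}\Big(\sum_{n\le T/j}\frac{s_n-1}{n}\Big)^j.$$

By Lemma 3(b), the inner sum is at least $c\sqrt{T/j}/\log T$ for a constant $c>0$ when $T/j$ is large. Take $j=\lfloor(c\sqrt T/(e\log T))^{2/3}\rfloor$. The inner sum is then at least $ej$, so $\log H_T\ge j$. □

Thus, for $2^D\ge T^2$, Theorem 2 is optimal up to an additive constant for *every* finite set of Gaussian bandwidths.

### C. The Original Competition Class

It remains to show that Corollary 1 has the right order for the class of [1] itself.

**Theorem 4.** *Let $h=1$ and $|\mathbb G|=k\ge2$. There are $c>0$, depending only on $d$ and $\mathbb G$, and an absolute constant $T_0$ such that, in the cube setting,*

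$$\liminf_{A\to\infty}V_T(\mathcal C_D)\ge c\min\{2^D,\log T\}\qquad\text{for all }D\ge1,\ T\ge T_0.$$

*Proof of Theorem 4.* Let $\bar p=k^{-1}\sum_gp_2^g$. Let $\gamma$ be the total variation distance between $k^{-1}\sum_gp_2^g\otimes p_2^g$ and $\bar p\otimes\bar p$. The squared norms of the two points are positively correlated under the first law and independent under the second. Hence $\gamma>0$.

We use Lemma 4. Let $J$ be the number of cycles of length at least two, which we call *long*. Suppose that $J\ge2$, and set $j=\min\{D,\lfloor\log_2J\rfloor\}$. Restrict the maximum to prunings in which each node $\theta$ of depth $j-1$ is either a region or is split exactly once. The maximum then factors over these nodes. The factor of $\theta$ is the larger of

$$\frac1k\sum_gq_{\theta_0}^gq_{\theta_1}^g\qquad\text{and}\qquad\Big(\frac1k\sum_gq_{\theta_0}^g\Big)\Big(\frac1k\sum_gq_{\theta_1}^g\Big).$$

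Both are probability densities, so the factor integrates to one plus their total variation distance. Different factors involve disjoint variables.

Call $\theta$ *good* if both children receive a long cycle. Keeping only the first offset of one such cycle in each child shows that the distance is then at least $\gamma$. Let $Y$ count the good nodes, with $Y=0$ when $J<2$. The integral in Lemma 4 is always at least $(1+\gamma)^Y$. By Jensen's inequality,

$$\liminf_{A\to\infty}V_T(\mathcal C_D)\ge E[Y]\log(1+\gamma).$$

Take two disjoint groups of $2^{j-1}$ long cycles. A given depth-$j$ node receives a cycle from a given group with probability at least $1-e^{-1/2}$. Each $\theta$ is therefore good with probability at least $(1-e^{-1/2})^2>1/7$. For $J\ge2$, it follows that

$$E[Y\mid\sigma]\ge2^{j-1}/7\ge\min\{2^D,J/2\}/14.$$

The number of cycles is distributed as a sum of independent Bernoulli$(1/t)$ variables over $t\le T$ [16]. The number of fixed points has mean one. By the inequalities of Chebyshev and Markov, $J\ge\frac12\log T\ge2$ with probability at least $1/2$ once $T\ge T_0$. Hence $E[Y]\ge\min\{2^D,\log T\}/112$. □

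## VII. Conclusion

The worst-case regret against hierarchical piecewise KDEs has order $\min\{2^D,\log T\}$, and this order is attained at the cost of the algorithm in [1]. The regret stays logarithmic when finitely many bandwidths are optimized in hindsight over arbitrary partitions. With an interval of bandwidths it has order $(T/\log^2T)^{1/3}$.

The gain relies on the small mass that piecewise KDEs leave for unvisited regions, and the bounds grow with the reserves $\epsilon_t$. The lower bounds concern individual sequences on large domains; they do not address expected regret for i.i.d. data. Two computational questions remain open. We have no polynomial-time estimator with the bound of Theorem 2 against all partitions, and the efficient bound of Corollary 2 exceeds the minimax rate by a factor of order $\log^{4/3}T$.
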